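# Which Networks Admit Computation-Delay-Independent Step Sizes? A Dichotomy for Asynchronous Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Pu proved that, with symmetric weights, Asynchronous Decentralized SGD (ADSGD) can use step sizes that do not depend on the computation delay $B$. The algorithm also runs on networks with one-way links, and we determine exactly which of these networks keep this property on non-convex objectives. A *vortex* is a non-constant placement of the agents on a circle in which every link advances by less than half a turn. Without a vortex, a step size independent of $B$ reaches accuracy $\varepsilon$ in $O(B/\varepsilon^2)$ iterations. With a vortex, every choice of step sizes fails for some $B$, even with exact gradients, instantaneous messages and a common initial point. Plain ADSGD then needs $\exp(\Omega(\min\{B,1/\varepsilon\}))$ iterations. The same condition decides whether asynchronous averaging reaches consensus under every fair update order. Directed rings and tori have vortices, exponential graphs do not, and detecting a vortex is NP-complete.

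## 1 Introduction

In decentralized optimization, $n$ agents exchange messages over a network in order to solve
$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ can sample gradients of $f_i$. In ADSGD [1], an agent that finishes a gradient mixes its model with the models in its buffer, takes a step, and sends the result. No agent waits for another.

Suppose that each agent updates at least once in any $B$ iterations, and that messages are at most $D$ iterations old. The central feature of the analysis in [1] is that its step sizes do not depend on $B$. With exact gradients, its limiting error does not depend on $B$ either. The proof treats ADSGD as coordinate descent on a penalized objective, which requires a symmetric weight matrix. The explanation offered in [1], that each agent differentiates at its own current model, does not involve symmetry. Nor does the algorithm, since no message needs a reply. This suggests a question.

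> On which directed networks does ADSGD admit computation-delay-independent step sizes?

The answer depends only on the graph, and not on the weights, the spectral gap or $D$. To see what can go wrong, take the cycle $1\to2\to3\to1$ with models of signs $(+,-,-)$. A long burst of updates by agent 2 copies the sign of agent 1. Bursts by agents 1 and 3 then produce $(-,+,+)$, and the process can repeat. Two models circulate and mix at a rate exponentially small in $B$, while negative curvature can separate them at a rate proportional to the step size.

A vortex is the general form of this circulation. We prove that every vortex can be excited from a common initial point, and that no schedule can exploit a network without one.

### 1.1 Related Work

**Asynchronous decentralized optimization.** The closest work is [1], which builds on the penalty interpretation of decentralized gradient descent [2] and obtains the rate $K^{-1/3}$ for symmetric weights. Delay-free step sizes for convex problems are studied in [3]. The tracking methods [4, 5, 6] handle directed graphs, with step-size conditions that depend on $B$. The framework of [7] allows arbitrary update orders for identical objectives, and uses random activations to obtain convergence for heterogeneous ones. Optimal time complexities are attained in [8] by aggregation over spanning trees. Our lower bounds concern ADSGD only.

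**Asynchronous averaging.** Consensus with bounded $B$ and $D$ is classical [9]. So is the fact that it can fail without these bounds, by long bursts like those above [10, Section 7.1]. Xia and Cao [11] give a sufficient condition that allows zero diagonal entries but keeps $B$ bounded. Random activations are treated in [12].

Blondel and Olshevsky [13] characterize the compact sets of stochastic matrices all of whose infinite products reach consensus, and prove that this property is NP-hard to decide. Their obstruction, two sequences of sets that avoid each other, is the closest precursor of a vortex. It does not settle our problem, because products over fair blocks of updates form an infinite, non-closed family. Indeed, for each fixed $B$, consensus holds on every network considered here. To our knowledge, the networks on which $B$ can be dropped have not been characterized before.

**Tools.** Reversing the arcs across a cut is known as *pushing* [14]. The alternation of neighbors under source reversal is familiar from scheduling [15]. Our upper bound also uses a weighted reference iterate as in [9], and the Poisson equation as in stochastic approximation [16].

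### 1.2 Main Contributions

- We show that asynchronous averaging reaches consensus under every fair schedule if and only if the graph has no vortex. In that case it contracts uniformly, however unequal the agents' speeds are (Theorem 3.6).
- We show that the same condition is necessary and sufficient for computation-delay-independent step sizes in ADSGD (Theorem 3.12). The complexity of plain ADSGD is $O(B/\varepsilon^2)$ on one side and exponential in $\min\{B,1/\varepsilon\}$ on the other. Both bounds cover every local model and every average of local models.
- We classify standard topologies and prove that detecting a vortex is NP-complete (Section 4).

## 2 The Algorithms

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. The graph $\mathcal G$ of a weight matrix $W$ has an arc $j\to i$ when $j\ne i$ and $w_{ij}>0$. A *schedule* specifies the agent $i_k$ that updates at iteration $k$, and the time $s_j^k$ of the copy of $x_j$ that it reads. The other agents keep their values.

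### 2.1 Asynchronous Averaging

The averaging iteration is
$$x_i^{k+1}=\sum_j w_{ij}x_j^{s_j^k},\qquad i=i_k.\tag{2}$$

### 2.2 ADSGD

The method of [1] has two step sizes, which we take to satisfy $0<\beta\le\alpha$. With $\gamma=\beta/\alpha$, it reads
$$x_i^{k+1}=(1-\gamma)x_i^k+\gamma\Big(\sum_j w_{ij}x_j^{s_j^k}-\alpha g_k\Big),\qquad i=i_k,\tag{3}$$
where $g_k$ estimates $\nabla f_i(x_i^k)$. *Plain ADSGD* is the case $\gamma=1$. All agents start from one point: $x_j^t=x^0$ for $t\le0$.

### 2.3 Notation

Let $w$ be the smallest positive entry of $W$. Let $H$ be the largest expected hitting time of the Markov chain $W$.

The *window* at time $k$ is $X^k=(x_j^t: j\in\mathcal V,\ k-D\le t\le k)$. The *spread* of a real window is its largest entry minus its smallest. We divide the iterations into consecutive *epochs*, each of which is a shortest interval in which all agents update.

Write $\bar x^k=\frac1n\sum_i x_i^k$. Let $\overline e_k$ and $\underline e_k$ be the maximum and the minimum of $\|\nabla f\|^2$ over the convex hull of $x_1^k,\dots,x_n^k$.

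## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** $W$ is doubly stochastic with positive diagonal, and $\mathcal G$ is strongly connected. In particular, $w\le1/2$.

**Assumption 3.2.** The schedule is deterministic and *fair*: each agent updates infinitely often. Moreover, $k-D\le s_j^k\le k$ and $s_{i_k}^k=k$.

A schedule is *$B$-bounded* if each agent updates in any $B$ consecutive iterations.

**Assumption 3.3.** Each $f_i$ is $L$-smooth and bounded below by $f_i^*$, and $\sum_i(f_i(x^0)-f_i^*)\le\Delta$. Given the past, $g_k$ is unbiased and has variance at most $\sigma^2$.

These assumptions hold throughout. We write $\zeta$ for an upper bound, possibly infinite, on $\sup_{i,x}\|\nabla f_i(x)-\nabla f(x)/n\|$.

**Definition 3.4.** Given $\theta:\mathcal V\to\mathbb R/\mathbb Z$, the *turn* of an arc $j\to i$ is the representative of $\theta(i)-\theta(j)$ in $[0,1)$. A *vortex* is a non-constant $\theta$ for which every turn lies in $[0,1/2)$.

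### 3.2 Convergence of Asynchronous Averaging

For $A\subseteq\mathcal V$, obtain $\mathcal G^A$ from $\mathcal G$ by reversing every arc with exactly one end in $A$. Call $A$ *live* if $\emptyset\ne A\ne\mathcal V$ and no reversed arc lies on a directed cycle of $\mathcal G^A$.

**Lemma 3.5.** *A digraph $\mathcal G$ has a vortex if and only if it has a live set. It has a map $\theta$ with all turns in $(0,1/2)$ if and only if $\mathcal G^A$ is acyclic for some $A$.*

**Theorem 3.6.** *Let $R=2n^6(D+1)$ and $\delta=w^{3n^6+D+1}$.*

*(a) If $\mathcal G$ has no vortex, then for every schedule and every real initial window, $R$ epochs of (2) multiply the spread by at most $1-\delta$.*

*(b) If $\mathcal G$ has a vortex, then (2) fails to reach consensus for some initial vector and some schedule with $D=0$.*

An epoch can contain arbitrarily many updates, so part (a) cannot afford the usual loss of a factor $w$ per update. The proof shadows the real values by a two-coloring of the agents and loses a fixed factor only when the coloring changes. Without a vortex, the coloring changes at most $n^5$ times.

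### 3.3 Convergence of ADSGD

Group the epochs into *rounds* $I_0,I_1,\dots$ of $R$ epochs each.

**Theorem 3.7.** *Suppose that $\mathcal G$ has no vortex. There are $c\in(0,1]$ and $C$, depending only on $W$ and $D$, such that plain ADSGD with $\alpha L\le c$ satisfies, under every schedule,*
$$\frac1T\sum_{r<T}\max_{k\in I_r}\mathbb E\,\overline e_k\le C\Big(\frac{\Delta}{\alpha T}+\alpha L\sigma^2\Big)\qquad\text{for }1\le T\le(\alpha L)^{-2}.$$
*The bound holds for all $T\ge1$ if $C\alpha^2L^2\zeta^2$ is added to its right side.*

**Corollary 3.8.** *In the setting of Theorem 3.7, with a larger $C$, the following hold.*

*(a) Under every schedule, $\liminf_k\mathbb E\,\overline e_k\le C(\alpha L\sigma^2+\alpha^2L^2\zeta^2)$.*

*(b) For each $\varepsilon>0$ there is one step size that, for all $B$ and all $B$-bounded schedules, gives $\mathbb E\,\overline e_k\le\varepsilon$ for some $k\le CB\big(1+(L\Delta+\sigma^2)^2/\varepsilon^2\big)$.*

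*(c) For $B$-bounded schedules, $\alpha=c/(L\sqrt K)$ gives $\frac1K\sum_{k<K}\mathbb E\,\overline e_k\le CB(L\Delta+\sigma^2)/\sqrt K$.*

Parts (b) and (c) need no bound on heterogeneity. For symmetric weights, (c) improves the dependence $B^2K^{-1/3}$ of [1] to $BK^{-1/2}$. Our constants are much larger than those of [1], being exponential in $D$ and in a power of $n$.

We turn to networks with a vortex. Let $\mathcal P$ be the class of problems on $\mathbb R^3$ with $L=1$, $\sigma=0$, $\Delta=70n$ and $\zeta=4$.

**Theorem 3.9.** *Suppose that $\mathcal G$ has a vortex. There are $c,C>0$, depending only on $W$, with the following property. For all $0<\beta\le\alpha\le2$, there are a problem in $\mathcal P$ and a $B$-bounded schedule with $D=0$ and $B\le C\gamma^{-1}\log(4/\alpha)$ such that*
$$\underline e_k\ge\frac{c}{\log(4/\alpha)}\quad\text{for all }k,\qquad\quad \underline e_k\ge c\quad\text{for all large }k.$$

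**Corollary 3.10.** *Suppose that $\mathcal G$ has a vortex, and let $0<\beta\le\alpha\le2$ and $0<\varepsilon<1$. If $\min_{k\le K}\underline e_k\le\varepsilon$ for every problem in $\mathcal P$ and every $B$-bounded schedule with $D=0$, then*
$$K\ge\tfrac14\exp\big(c'\min\{\gamma B,1/\varepsilon\}\big),$$
*where $c'>0$ depends only on $W$.*

**Remark 3.11.** On a network with a vortex, a small limiting error therefore requires $\beta/\alpha=O(\log(4/\alpha)/B)$. A ratio $\beta/\alpha$ that shrinks with the horizon eventually meets this condition, but no fixed pair meets it for all $B$.

For plain ADSGD, the exponential order in $B$ is correct. On any network, a round of a $B$-bounded schedule gives every window entry weight at least $w^{RB}$ on agent 1's value at the start of the round. The constants in the proof of Theorem 3.7 are polynomial in $1/\delta$. Hence a $B$-dependent step size needs only $e^{O(B)}/\varepsilon^2$ iterations.

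Say that $W$ *admits computation-delay-independent step sizes* if, for all $\varepsilon>0$ and all finite $L,\Delta,\sigma,\zeta$, some pair $0<\beta\le\alpha\le2/L$ ensures
$$\liminf_k\mathbb E\|\nabla f(\bar x^k)\|^2\le\varepsilon$$
for every problem with these constants, every $B$, and every $B$-bounded schedule. Theorem 3.6, Corollary 3.8(a) and Theorem 3.9 together answer our question.

**Theorem 3.12.** *For every fixed $D\ge0$, the following are equivalent.*

1. *$W$ admits computation-delay-independent step sizes.*
2. *Iteration (2) reaches consensus under every fair schedule.*
3. *$\mathcal G$ has no vortex.*

## 4 Evaluation of Network Topologies

**Proposition 4.1.**

*(a) If the two-way links connect all agents, there is no vortex, whether or not the weights are symmetric.*

*(b) Take a ring in which $r$ links are one-way, all in the same direction, and the others are two-way. It has a vortex if and only if $r\ge3$.*

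*(c) The directed torus $\mathbb Z_m^p$, whose arcs add $1$ to one coordinate, has a vortex for $m\ge3$.*

*(d) The exponential graph, with arcs $i\to i+2^l \pmod n$ for $0\le l\le m=\lfloor\log_2(n-1)\rfloor$, has no vortex. For $n\ge3$, deleting the arcs with $l=m$ creates one.*

**Theorem 4.2.** *Deciding whether a strongly connected digraph has a vortex is NP-complete.*

Every strongly connected digraph is the graph of a matrix satisfying Assumption 3.1: scale a positive circulation and fill in the diagonal. Thus deciding whether $W$ admits computation-delay-independent step sizes is coNP-complete.

## 5 Conclusion

ADSGD has step sizes independent of the computation delay exactly when its network has no vortex. Symmetric weights are sufficient but not necessary, and three one-way links in a ring already destroy the property. We have not optimized the constants. Whether they are polynomial in $n$ on particular vortex-free families, such as exponential graphs, remains open.

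## References

[1] Y. Zhou and S. Pu. Asynchronous decentralized SGD under non-convexity: A block-coordinate descent framework. arXiv:2505.10322, 2025.

[2] J. Zeng and W. Yin. On nonconvex decentralized gradient descent. *IEEE Trans. Signal Process.*, 66(11):2834–2848, 2018.

[3] X. Wu, C. Liu, S. Magnússon and M. Johansson. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508, 2023.

[4] Y. Tian, Y. Sun and G. Scutari. Achieving linear convergence in distributed asynchronous multiagent optimization. *IEEE Trans. Automat. Control*, 65(12):5264–5279, 2020.

[5] V. Kungurtsev, M. Morafah, T. Javidi and G. Scutari. Decentralized asynchronous non-convex stochastic optimization on directed graphs. *IEEE Trans. Control Netw. Syst.*, 2023.

[6] Z. Zhu, Y. Tian, Y. Huang, J. Xu and S. He. Robust fully-asynchronous methods for distributed training over general architecture. arXiv:2307.11617, 2023.

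[7] M. Even, A. Koloskova and L. Massoulié. Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization. arXiv:2311.00465, 2023.

[8] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

[9] J. Tsitsiklis, D. Bertsekas and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automat. Control*, 31(9):803–812, 1986.

[10] D. Bertsekas and J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[11] W. Xia and M. Cao. Sarymsakov matrices and asynchronous implementation of distributed coordination algorithms. *IEEE Trans. Automat. Control*, 59(8):2228–2233, 2014.

[12] Y. Chen, W. Xia, M. Cao and J. Lü. Random asynchronous iterations in distributed coordination algorithms. arXiv:1804.10554, 2018.

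[13] V. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM J. Control Optim.*, 52(5):2707–2726, 2014.

[14] W. Klostermeyer. Pushing vertices and orienting edges. *Ars Combinatoria*, 51:65–75, 1999.

[15] V. Barbosa and E. Gafni. Concurrency in heavily loaded neighborhood-constrained systems. *ACM Trans. Program. Lang. Syst.*, 11(4):562–584, 1989.

[16] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

# Appendix

## A Convergence Proofs

### A.1 Proof of Lemma 3.5

Every $\theta$ can be written uniquely as $\theta=u+\frac12\mathbf 1_A$ with $u:\mathcal V\to[0,1/2)$. Consider an arc $j\to i$.

- If it is not reversed in $\mathcal G^A$, its turn lies in $[0,1/2)$ exactly when $u(j)\le u(i)$. The turn is zero exactly when equality holds.
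- If it is reversed, its turn is $\frac12+u(i)-u(j)\in(0,1)$. This is less than $1/2$ exactly when $u(i)<u(j)$.

So all turns lie in $[0,1/2)$ exactly when $u$ is non-decreasing along the arcs of $\mathcal G^A$ and increasing along the reversed ones. By ordering the strong components topologically, such a $u$ exists exactly when no reversed arc lies on a cycle. A non-constant $\theta$ can be rotated so that $\emptyset\ne A\ne\mathcal V$, and any such $A$ makes $\theta$ non-constant. This proves the first claim. For the second, require $u$ to increase along every arc. ∎

### A.2 Proof of Theorem 3.6(a)

We identify a two-coloring with one of its color classes $A$. A *flip* changes the color of a nonempty monochromatic set $S\ne\mathcal V$ whose in-neighbors outside $S$ all have the other color.

**Lemma A.1.** *If $\mathcal G$ has no vortex, then a sequence of flips in which every coloring is non-constant has fewer than $n^5$ flips.*

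*Proof.* Choose a directed cycle through each arc and add these cycles. This gives positive integer arc weights, of total at most $n^3$, such that equal weight enters and leaves every set.

Consider the total weight of the bichromatic arcs. When $S$ flips, all arcs entering $S$ become monochromatic, and all arcs leaving $S$ change status. The total therefore drops by twice the weight of the leaving arcs that were bichromatic. Call the flip *tight* if there are no such arcs. At most $n^3/2$ flips are not tight.

Before a tight flip, every arc of $\mathcal G^A$ between $S$ and its complement points out of $S$. The flip reverses exactly these arcs. Hence $S$ is a union of strong components of $\mathcal G^A$, and the flip preserves the strong components.

Consider a run of consecutive tight flips. Its first coloring $A$ is not live, so some strong component of $\mathcal G^A$ contains both colors. Flipped sets are monochromatic unions of components, so this component never flips during the run.

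For an arc $j\to i$, a tight flip containing $i$ but not $j$ requires the arc to be bichromatic. One containing $j$ but not $i$ requires it to be monochromatic. Both change its status, so the two kinds alternate. Thus the flip counts of adjacent agents differ by at most one.

It follows that each agent flips at most $n-1$ times in the run. The whole sequence has at most $n^3/2+(n^3/2+1)n(n-1)<n^5$ flips. ∎

Now run (2) from a window with entries in $[0,1]$, and call the colors *high* and *low*. The *margin* of agent $v$ at time $t$ is $x_v^t$ if $v$ is high, and $1-x_v^t$ if $v$ is low. A coloring is *$\eta$-valid at time $\tau$* if all margins are at least $\eta$ throughout $[\tau-D,\tau]$.

**Lemma A.2.** *Let a non-constant coloring be $\eta$-valid at $\tau\ge D$, where $\eta\le w^{D+1}$. Put $\eta'=w^{2n}\eta$, and suppose that $\tau'>\tau$ is the first later time at which some margin is below $\eta'$. Then one flip gives a coloring that is $w^{3n}\eta$-valid at $\tau'$.*

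*Proof.* By symmetry, assume that a high agent $u$ has $x_u^{\tau'}<\eta'$. Since one agent updates at a time, all other margins in $[\tau-D,\tau']$ are at least $\eta'$.

Let $S$ be the set of high agents with a path to $u$ through high agents, including $u$. Its outside in-neighbors are low, so it can be flipped. It suffices to show that
$$1-x_v^t\ge w^n\eta'\qquad(v\in S,\ \tau'-D\le t\le\tau').\tag{4}$$

Fix $v\in S$. By strong connectivity there is a walk $u=v_0\leftarrow v_1\leftarrow\dots\leftarrow v_m$ in which $v_0,\dots,v_{m-1}\in S$ and $v_m$ is low. We can choose it so that $v=v_l$ with $l<n$ and $1\le m-l<n$.

First we trace the small value backward. Set $t_0=\tau'$. Suppose that $j<m$, that $t_j\in[\tau-D,\tau']$, and that
$$x_{v_j}^{t_j}<w^{-j}\eta'.\tag{5}$$
This value is below $\eta$. Validity at $\tau$ forces $t_j>\tau$, and forces $v_j$ to update in $[\tau,t_j)$. Let $k_j$ be its last such update, and set $t_{j+1}=s_{v_{j+1}}^{k_j}\in[k_j-D,k_j]$. All terms in (2) are nonnegative, so (5) holds for $j+1$.

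Next we prove, for $j=m-1,\dots,0$, that
$$1-x_{v_j}^t\ge w^{m-j}\eta'\qquad(t_j-D\le t\le\tau').\tag{6}$$

If $t\le t_j$, the positive diagonal gives $x_{v_j}^t\le w^{-D}x_{v_j}^{t_j}\le w^{-D}\eta\le1/2$. This implies (6).

If $t>t_j$, then $x_{v_j}^t$ was produced by an update in $[k_j,\tau')$. That update read $v_{j+1}$ at a time $s\in[k_j-D,\tau']$, and $1-x_{v_j}^t\ge w(1-x_{v_{j+1}}^s)$. When $j+1=m$, the last bracket is a margin at a time $s\ge\tau-D$, so it is at least $\eta'$. When $j+1<m$, we have $s\ge t_{j+1}-D$, so (6) for $j+1$ applies.

This proves (6). The case $j=l$ gives (4). ∎

We now prove the theorem. After an affine change we may assume that the initial window lies in $[0,1]$, and we must reach spread at most $1-\delta$. The spread never increases.

Color $v$ high if $x_v^0\ge1/2$, and low otherwise. By the positive diagonal, this coloring is $w^{D+1}$-valid at time $D$. Apply Lemma A.2 repeatedly, and call each interval $[\tau,\tau')$ a *stage*, allowing $\tau'=\infty$. Stop in either of two cases.

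1. The coloring is constant and $\eta$-valid. Then the spread is at most $1-\eta$.
2. A stage contains $n(D+1)$ complete epochs. A high agent stays at least $\eta'$ throughout the stage. Any lower bound that holds for an agent until the end of the stage passes to its out-neighbors within $D+1$ epochs, losing a factor $w$. After $(n-1)(D+1)+D$ complete epochs, the whole window is therefore at least $w^{3n}\eta$.

By Lemma A.1, one of these cases occurs within $n^5$ stages. The spread is then at most $1-w^{3n^6+D+1}$. The number of epochs used is at most $D+n^5(n(D+1)+1)\le R$. ∎

### A.3 Proof of Theorem 3.6(b)

We build the schedule for a general $\gamma\in(0,1]$, since it is used again in Section A.5. Throughout, $D=0$.

**Blocks.** Let $A$ be live. Call the strong components of $\mathcal G^A$ *blocks*, and list them in topological order. A block contains no reversed arc. It is therefore monochromatic, strongly connected in $\mathcal G$, and different from $\mathcal V$.

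The blocks can be flipped in this order. Indeed, consider an arc $j\to i$ of $\mathcal G$ that enters the current block. If the arc is not reversed, $j$ started with the color of $i$ and has already flipped. If it is reversed, $j$ started with the other color and has not yet flipped. In both cases $j$ now has the color opposite to $i$.

After one *pass* through the blocks, $A$ has been replaced by its complement. This leaves $\mathcal G^A$ unchanged, so passes can be repeated forever. Both colors are always present.

**Bursts.** Fix a block $S$. A *sweep* updates each agent of $S$ once, in a fixed order. Put $N=\lceil1/\gamma\rceil$, so that $1\le\gamma N\le2$. A *unit* consists of $nN$ sweeps.

Without gradients, an update has diagonal weight at least $1-\gamma+\gamma w\ge w^\gamma$. The stochastic matrix of $N$ sweeps therefore has diagonal entries at least $w^2$. For an arc $j\to i$ with $i\in S$, its $(i,j)$ entry is at least $N\cdot\gamma w\cdot w^{\gamma N}\ge w^3$, by summing over the sweep in which the arc is used.

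Let $U_i$ be the $S\times S$ submatrix of the update of $i$, and let $\Pi$ be the product of these submatrices over a unit. Put $q=w^{3n}$. Each $i\in S$ is reached in fewer than $n$ arcs, through $S$, from every agent of $S$ and from some agent outside $S$. Hence all entries of $\Pi$ are at least $q$, and all its row sums are at most $1-q$.

For $\lambda\in(0,1)$, a *$\lambda$-burst* consists of $b$ units, where $b$ is the least integer with $\Pi^b\mathbf 1\le\lambda\mathbf 1$. Some entry of $\Pi^{b-1}\mathbf 1$ exceeds $\lambda$, so
$$q\lambda\mathbf 1\le\Pi^b\mathbf 1\le\lambda\mathbf 1,\qquad b\le1+q^{-1}\log(1/\lambda).\tag{7}$$
The burst has at most $2n^2b/\gamma$ updates.

**Failure of consensus.** Take $\gamma=1$. Start from $+1$ on $A$ and $-1$ elsewhere, and identify colors with signs. Realize the $l$-th flip by a $\lambda_l$-burst, where $\sum_l\lambda_l\le1/4$. A burst gives its block the new sign and lowers the smallest absolute value by at most $2\lambda_l$. Thus after every burst some value is at least $1/2$ and another is at most $-1/2$. ∎

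### A.4 Proof of Theorem 3.7 and Corollary 3.8

Here $C$ denotes constants depending only on $W$ and $D$, and $\alpha L$ is sufficiently small in terms of $W$ and $D$. Write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$ and $I_r=[t_r,t_{r+1})$.

**Step 1: unrolling a round.** For $t\in[t_r-D,t_{r+1}]$, start a random walk at $(j,t)$. If $j$ has no update in $[t_r,t)$, the walk stops at the window entry $(j,\min\{t,t_r\})$. Otherwise it *visits* the last such update $k$, moves to $(l,s_l^k)$ with probability $w_{jl}$, and continues.

Let $p_{j,t}$ be the law of the final entry, and $a_{j,t}(k)$ the probability of visiting $k$. Unrolling (3) gives
$$x_j^t=\langle p_{j,t},X^{t_r}\rangle-\alpha\sum_{k\in I_r}a_{j,t}(k)\,g_k.\tag{8}$$

The agent coordinate of the walk is a Markov chain with matrix $W$. The agent that closes an epoch has no other update in that epoch. So after its first visit to an epoch, the walk makes no more visits there once it reaches that agent. Consequently
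$$\sum_k a_{j,t}(k)\le\Gamma:=R(1+H).$$
For entries of $X^{t_{r+1}}$, this sum is at least $1$, because $R\ge D+1$.

Let $P_r$ be the stochastic matrix whose rows are the $p_{j,t}$ for the entries of $X^{t_{r+1}}$. By Theorem 3.6(a), any two of its rows are within total variation distance $1-\delta$. Hence $P_r$ contracts diameters by the factor $1-\delta$ in every normed space.

Fix $T$ and any probability vector $\pi_T$ on window entries. Define $\pi_r=\pi_{r+1}P_r$, let $\mu_r$ be the marginal of $\pi_r$ on agents, and put $z_r=\langle\pi_r,X^{t_r}\rangle$. Averaging (8) against $\pi_{r+1}$ yields deterministic weights $a_k\ge0$ with
$$z_{r+1}=z_r-\alpha\sum_{k\in I_r}a_kg_k,\qquad \bar a_r:=\sum_{k\in I_r}a_k\in[1,\Gamma].\tag{9}$$
For any function $v$ on agents, telescoping $v$ along the walk gives
$$\sum_{k\in I_r}a_k[(I-W)v]_{i_k}=\langle\mu_{r+1}-\mu_r,v\rangle.\tag{10}$$

**Step 2: disagreement.** Let $\omega_r$ be the diameter of $X^{t_r}$ in $\|\cdot\|_2$, and define
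$$d_r=\max_{j,\ t_r-D\le t\le t_{r+1}}\|x_j^t-z_r\|_2,\qquad \Lambda_r=\sigma+\max_i\|\nabla f_i(z_r)\|_2.$$
In round $r$ we have $\|g_k\|_2\le\Lambda_r+Ld_r$. Also $\|z_{r+1}-z_r\|_2\le d_r$, so $\Lambda_{r+1}\ge\Lambda_r-Ld_r$. By (8),
$$d_r\le\omega_r+\alpha\Gamma(\Lambda_r+Ld_r),\qquad \omega_{r+1}\le(1-\delta)\omega_r+2\alpha\Gamma(\Lambda_r+Ld_r).$$

Put $C_1=6\Gamma/\delta$ and assume $\alpha L\le\delta/(6C_1)$. We claim that $\omega_r\le C_1\alpha\Lambda_r$. This holds for $r=0$. If it holds for $r$, then
$$d_r\le3C_1\alpha\Lambda_r,\tag{11}$$
and so $Ld_r\le\delta\Lambda_r/2$. It follows that
$$\omega_{r+1}\le(1-\delta/2)C_1\alpha\Lambda_r\le C_1\alpha\Lambda_{r+1}.$$
Thus the claim and (11) hold for all $r<T$.

**Step 3: removing heterogeneity.** Since $W$ is irreducible and doubly stochastic, $I-W$ is invertible on zero-sum vectors. Let $v(z)$ be the zero-sum solution of
$$[(I-W)v(z)]_i=\nabla f_i(z)-\nabla f(z)/n.$$
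Each $v_j$ is $CL$-Lipschitz, and $\|v_j(z)\|\le C\sum_i\|\nabla f_i(z)\|$.

Set $y_r=z_r+\alpha\langle\mu_r,v(z_r)\rangle$. Then $\|y_r-z_r\|_2\le C\alpha\Lambda_r$. Equations (9) and (10) give
$$y_{r+1}=y_r-\frac{\alpha\bar a_r}{n}\nabla f(y_r)-\alpha N_r+\alpha\rho_r,$$
where $N_r=\sum_{k\in I_r}a_k\big(g_k-\nabla f_{i_k}(x_{i_k}^k)\big)$ and
$$\rho_r=\frac{\bar a_r}{n}\big(\nabla f(y_r)-\nabla f(z_r)\big)-\sum_{k\in I_r}a_k\big(\nabla f_{i_k}(x_{i_k}^k)-\nabla f_{i_k}(z_r)\big)+\langle\mu_{r+1},v(z_{r+1})-v(z_r)\rangle.$$

The point $y_r$ is determined by the history before $t_r$. Given that history, $N_r$ has mean zero. Moreover $\|N_r\|_2\le\Gamma\sigma$, and (11) gives $\|\rho_r\|_2\le C\alpha L\Lambda_r$.

**Step 4: descent.** Put $\Phi_r=\mathbb Ef(y_r)-\sum_if_i^*\ge0$ and $Q_r=\mathbb E\|\nabla f(y_r)\|^2$. Since $f$ is $nL$-smooth, Young's inequality gives
$$\Phi_{r+1}\le\Phi_r-\frac{\alpha}{2n}Q_r+C\alpha^2L\sigma^2+C\alpha^3L^2\Lambda_r^2.\tag{12}$$
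Every local model in round $r$ is within $C\alpha\Lambda_r$ of $y_r$ in $\|\cdot\|_2$. Therefore
$$\max_{k\in I_r}\mathbb E\,\overline e_k\le2Q_r+C\alpha^2L^2\Lambda_r^2.\tag{13}$$

The bound on $\|y_r-z_r\|_2$ also gives $\Lambda_r\le2(\sigma+\max_i\|\nabla f_i(y_r)\|_2)$. Using $\|\nabla f_i\|^2\le2L(f_i-f_i^*)$ and the definition of $\zeta$, respectively, we obtain
$$\Lambda_r^2\le C(\sigma^2+L\Phi_r),\qquad \Lambda_r^2\le C(\sigma^2+\zeta^2+Q_r).\tag{14}$$
Also $\|y_0-x^0\|\le C\alpha\sqrt{L\Delta}$, so $\Phi_0\le2\Delta$ by smoothness.

Suppose that $T\le(\alpha L)^{-2}$, and insert the first bound of (14) into (12). The coefficient of $\Phi_r$ becomes $1+C\alpha^3L^3\le1+1/T$. Hence $\max_{r\le T}\Phi_r$ and $\alpha\sum_{r<T}Q_r$ are both at most $C(\Delta+T\alpha^2L\sigma^2)$. Since $\alpha^2L^3\le1/(\alpha T)$, averaging (13) proves the first assertion.

For general $T$, use the second bound of (14). Its $Q_r$ term is absorbed in (12). Summing (12) and averaging (13) proves the second assertion. ∎

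*Proof of Corollary 3.8.* For (a), let $T\to\infty$.

Under a $B$-bounded schedule, a round has at most $RB$ iterations. For (b), take $\alpha=c/(L\sqrt T)$. The bound of Theorem 3.7 becomes $C(L\Delta+\sigma^2)/\sqrt T$, and we choose the least $T$ that makes it at most $\varepsilon$.

For (c), let $T\le K\le(\alpha L)^{-2}$ be the number of rounds that meet $[0,K)$. Then $\sum_{k<K}\mathbb E\,\overline e_k\le CRB(\Delta/\alpha+K\alpha L\sigma^2)$. ∎

### A.5 Proof of Theorem 3.9 and Corollary 3.10

We use the live set $A$, the blocks and the bursts of Section A.3. Constants now depend only on $W$.

First assume $\alpha\le\alpha_0$. Here $\alpha_0\le\min\{w,1/320,1/(8H)\}$ is so small that $2n^2b\alpha/w\le1/2$ for every $\lambda$-burst with $\lambda\ge\alpha^3$. This is possible by (7).

**Step 1: a scalar comparison.** For a 1-Lipschitz function $\varphi$, consider the update
$$y_i\leftarrow(1-\gamma)y_i+\gamma\big([Wy]_i+\alpha\varphi(y_i)\big).\tag{15}$$
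It is monotone in $y$, because $\alpha\le w$.

Fix a block $S$ and a vector $u$ that agrees with $y$ outside $S$. Call $u$ a *lower barrier* if $[Wu]_i+\alpha\varphi(u_i)\ge u_i$ for all $i\in S$. Call it an *upper barrier* if the reverse inequalities hold. Since the diagonal of $U_i$ is at least $w$, an update of $i$ has the following effect on $S$.

- For a lower barrier, $e=(u-y)^+$ is replaced by a vector at most $(1+\gamma\alpha/w)U_ie$.
- For an upper barrier with $e=u-y\ge0$, the vector $e$ is replaced by one at least $(1-\gamma\alpha/w)U_ie$.

Over a $\lambda$-burst with $\lambda\ge\alpha^3$, the scalar factors multiply to a number in $[1/2,2]$. By (7), the two cases give, respectively,
$$\max_S e^{\rm end}\le2\lambda\max_S e^{\rm start},\qquad \min_S e^{\rm end}\ge\tfrac12q\lambda\min_S e^{\rm start}.\tag{16}$$

Let $h_i\le H$ be the expected time for the chain $W$ to leave $S$ from $i$. Thus $h=1+Wh$ on $S$ and $h=0$ outside. Induction over the updates, with error bound $\alpha Fh$, proves the following.

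> **(E)** If the values of $\varphi$ used in a burst have absolute value at most $F$, then throughout the burst each $y_i$ is within $\alpha FH$ of the value it would have with $\varphi=0$.

**Step 2: a double well.** Put $\kappa=q/(640H)$, $\ell_+=3$ and $\ell_-=1$. For $t\ge0$, define $\varphi(\pm t)=\pm\varphi_\pm(t)$, where
$$\varphi_\pm(t)=\min\big\{t,\ 1,\ \max\{\kappa,\ell_\pm+1-t\},\ \ell_\pm+3-t\big\}.$$
This function is 1-Lipschitz and vanishes at $-4$ and $6$. By monotonicity, (15) preserves $[-4,6]^n$, and $|\varphi|\le1$ on $[-4,6]$.

Let $s_i=1$ on $A$ and $s_i=-1$ elsewhere. Start (15) from $y=\alpha s$, and identify colors with signs. Consider a $\lambda$-burst of a block whose outside in-neighbors have sign $\pm$. After multiplying all values by this sign, the block starts in $[-6,0]$. We need two estimates.

> **(L)** Suppose that the outside in-neighbors are at least $m\in(0,\ell_\pm]$, and that $\alpha^3\le\lambda\le\alpha m/320$. Then the block ends at least $(1+\alpha/16)m$.

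Indeed, $\varphi_\pm(t)\ge t/8$ on $[0,\ell_\pm+1/2]$. So the constant $(1+\alpha/8)m$ on $S$ is a lower barrier. The initial deficit is at most $10$. By (16), the final deficit is at most $20\lambda\le\alpha m/16$.

> **(U)** Suppose that the outside in-neighbors are at most $M$, where $M\ge\ell_\pm+1$, and that $\lambda=\alpha/320$. Then the block ends at most $M-q\alpha/640$.

Indeed, $\varphi_\pm\le\kappa$ on $[\ell_\pm+1,\infty)$. So $M+\alpha\kappa h$ on $S$ is an upper barrier. The initial gap is at least $2$. By (16), the block ends at most $M+\alpha\kappa H-q\lambda=M-q\alpha/640$.

The schedule has two phases. In the first, all bursts have $\lambda=\alpha^3$. By (L), the signs follow the coloring. For each sign, a pass multiplies the lower bound on absolute values by $1+\alpha/16$, until it reaches $\ell_\pm$. We end this phase when both bounds are reached, after $O(\alpha^{-1}\log(1/\alpha))$ passes.

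In the second phase, which lasts forever, $\lambda=\alpha/320$. By (L), the lower bounds $\ell_\pm$ persist. By (U), the upper bounds fall from $6$ to $\ell_\pm+1$ within $O(1/\alpha)$ passes and remain there.

Hence there is an integer $P$ with $1/\alpha\le P\le C\alpha^{-1}\log(1/\alpha)$ such that, from the end of pass $P$ onward,
$$\text{between bursts, positive values lie in }[3,4]\text{ and negative values lie in }[-2,-1].\tag{17}$$
By (7), the schedule is $B$-bounded with $B\le C\gamma^{-1}\log(1/\alpha)$.

Let $y'$ be a second run of (15), under the same schedule, started from $-\alpha s$. It also satisfies (17), with opposite signs. So $y_i+y_i'\ge1$ between bursts. With $\varphi=0$, a burst would apply the same convex combinations to $y$ and $y'$. Thus (E) gives, at all times after pass $P$,
$$y_i+y_i'\ge\tfrac34,\qquad y_i,\,y_i'\le4+\tfrac18.\tag{18}$$

**Step 3: the objectives.** Put $\vartheta=(nP\alpha H)^{-1/2}\le1$ and $\xi=(I-W)s$. Define
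$$\Psi(y)=-\int_0^y\varphi,\qquad p_\vartheta(t)=-\int_0^t\min\{\vartheta,(\vartheta^{-1}+\vartheta-u)^+\}\,du,$$
$$f_i(a,a',t)=\Psi(a+\alpha s_i)+\Psi(a'-\alpha s_i)+\xi_i(a-a')+p_\vartheta(t),$$
and take $x^0=0$.

Each $f_i$ is 1-smooth. We have $|\xi_i|\le2$ and $\sum_i\xi_i=0$, so the heterogeneity is at most $\sqrt2(2+2\alpha)\le4$. Furthermore $\Psi(y)\ge y^2/2-6|y|$, $\Psi(\pm\alpha)\le0$ and $p_\vartheta\ge-2$. These bounds give $f_i(0)-\inf f_i\le70$. The problem therefore belongs to $\mathcal P$.

Substitution into (3) shows that the first two coordinates of $x_i^k$ are exactly $y_i^k-\alpha s_i$ and $y_i'^{\,k}+\alpha s_i$.

The first $P$ passes contain at most $nP$ bursts. By (E), every third coordinate stays at most $nP\alpha\vartheta H=1/\vartheta$ during them. There $p_\vartheta'=-\vartheta$, so
$$\underline e_k\ge n^2\vartheta^2\ge c/\log(1/\alpha).$$

After pass $P$, let $(a,a',t)$ be any point in the convex hull of the local models. By (18), $a+a'\ge3/4$ and $a,a'\le17/4$. Suppose that $a\ge a'$; the other case is the same. Then every $a+\alpha s_i$ lies in $[1/4,5]$, where $\varphi\ge\kappa$. Hence
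$$|\partial_af|=\sum_i\varphi(a+\alpha s_i)\ge n\kappa,$$
and $\underline e_k\ge n^2\kappa^2$. This proves the theorem for $\alpha\le\alpha_0$.

**Step 4: larger steps.** For $\alpha\in(\alpha_0,2]$, take the construction for $\alpha_0$ and the same $\gamma$. Replace $f_i(x)$ by $f_i(\rho x)$, where $\rho^2=\alpha_0/\alpha$. The new problem is in $\mathcal P$, and $\rho x^k$ follows the old trajectory. Squared gradient norms are multiplied by $\rho^2\ge\alpha_0/2$, which changes only the constants. ∎

*Proof of Corollary 3.10.* If $\log(4/\alpha)<\min\{\gamma B/C,\ c/\varepsilon\}$, then Theorem 3.9 contradicts the hypothesis. Thus $1/\alpha\ge\frac14\exp(c'\min\{\gamma B,1/\varepsilon\})$.

Now take $f_i(a,a',t)=p_1(t)$ for all $i$, with $x^0=0$. An iteration raises the largest third coordinate by at most $\alpha$. So $\underline e_k=n^2>\varepsilon$ for $k\le1/\alpha$, and therefore $K\ge1/\alpha$. ∎

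## B Proofs on Network Topologies

### B.1 Proof of Proposition 4.1

The turns around a directed cycle sum to an integer. In particular, if all turns lie in $[0,1/2)$, both turns of a two-way link are zero. This proves (a).

In (b), a vortex amounts to $r$ numbers in $[0,1/2)$ whose sum is a positive integer. These exist exactly when $r\ge3$.

For (c), let $\theta$ be the first coordinate divided by $m$.

For (d), suppose that all turns lie in $[0,1/2)$, and let $d_i$ be the turn of $i\to i+1$. We show by induction on $l\le m$ that any $2^l$ consecutive $d_i$ sum to less than $1/2$. The case $l=0$ is given. For $l\ge1$, the sum is less than $1$ by induction, and it is congruent to the turn of an arc. It therefore equals that turn.

Since $n\le2^{m+1}$, the integer $\sum_id_i$ is less than $1$. So $\theta$ is constant. After the arcs with $l=m$ are deleted, $\theta(i)=i/n$ is a vortex, because $2^{m-1}<n/2$. ∎

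### B.2 Proof of Theorem 4.2

A live set can be checked in linear time, so the problem is in NP by Lemma 3.5.

For hardness we use the theorem of Klostermeyer [14]: given a digraph $\mathcal H$, it is NP-complete to decide whether $\mathcal H^A$ is acyclic for some vertex set $A$. By Lemma 3.5, this asks whether $\mathcal H$ has a map with all turns in $(0,1/2)$. We may assume that $\mathcal H$ is nonempty and has no loops or isolated vertices.

Add three new vertices $r_0,r_1,r_2$. For each arc $a\to b$ of $\mathcal H$, form a sequence
$$(v_0,\dots,v_9)=(r_0,r_1,r_2,v_3,\dots,v_7,a,b)$$
with five fresh vertices. Add all arcs $v_l\to v_{l+1}$ and $v_{l+2}\to v_l$, and call the resulting digraph $\mathcal G$.

Every arc of $\mathcal G$ lies in one of the directed triangles $v_lv_{l+1}v_{l+2}$. Consecutive triangles share an arc, and all sequences share the triangle $r_0r_1r_2$. In particular, $\mathcal G$ is strongly connected.

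Suppose that $\mathcal G$ has a vortex. If one turn of a triangle is zero, its three turns sum to an integer less than $1$, so all three are zero. This would spread to every triangle and make the vortex constant. Hence all turns are positive, and the restriction to $\mathcal H$ is the required map.

Conversely, suppose that $\theta$ has all turns in $(0,1/2)$ on $\mathcal H$. Put $\theta(r_l)=l/3$. In each sequence we choose the turns $d_l$ of the arcs $v_l\to v_{l+1}$. The values $d_0=d_1=1/3$ and $d_8\in(0,1/2)$ are already fixed. Choose
$$d_7\in\big(\max\{\tfrac14,\tfrac12-d_8\},\tfrac12\big).$$
Then choose $d_2,\dots,d_6\in(1/4,1/2)$ so that $\sum_{l=0}^7d_l\equiv\theta(a)\pmod 1$. This is possible because the sum of these five numbers ranges over an interval of length $5/4$.

Every backward arc now has turn $1-d_l-d_{l+1}\in(0,1/2)$. The extension is therefore a vortex of $\mathcal G$. ∎
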